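# Sequential Bayesian Optimization With Across-Task Transfer: Near-Optimal Regret on Every Task When Every Query Is Charged

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer faces a sequence of black-box problems over $K$ candidate solutions, with $T$ noisy queries for each. The objectives are independent draws from a zero-mean Gaussian process whose kernel is unknown. Zhang, Park, and Simeone bounded the regret on the $n$-th task under sharpness, stability, Lipschitz, and posterior-convergence assumptions, without counting the rounds spent on learning the kernel. This paper removes those assumptions and counts every round. For any kernel bounded by one, with maximum information gain at most $\rho$ for some $\rho\ge1$, a new algorithm attains expected regret $\tilde O\big(\sqrt{T\min\{K,\rho(1+K/n)\}}\big)$ on every task $n$. It needs no offline data, no kernel model, and no knowledge of $\rho$. A lower bound matches this rate up to logarithmic factors, even when queries in earlier tasks are free. The proof shows that linear relations fitted only where candidates are nearly optimal remain accurate despite the selection bias, and that the nearly optimal candidates of a new task lie in few clusters of a learnable partition.

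**Index Terms:** Bayesian optimization, knowledge transfer, Gaussian processes, minimax regret.

## I. Introduction

### A. Context and Scope

Expensive optimization problems tend to recur. A network operator, for example, retunes the same power-control parameters each time the users move. Past tasks reveal how the performance of one configuration predicts that of another, and this can shorten later searches. However, a trial made to learn such relations degrades the live service just as any other trial does.

Zhang, Park, and Simeone [1] model this situation by drawing successive objectives from a *Gaussian process* (GP) with an unknown kernel. Their method, *multi-fidelity transferable max-value entropy search* (MFT-MES), spends some queries on learning the kernel. Their main theorem concerns a single-fidelity, two-phase variant. Under several regularity assumptions, the regret bound for its optimization phase approaches the known-kernel bound as tasks accumulate. The regret of its learning phase is left out.

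This paper determines, up to logarithmic factors, the regret achievable on the $n$-th task when the kernel is arbitrary and *all* queries are charged.

### B. Related Work

With a known kernel, *Bayesian optimization* attains regret $\tilde O(\sqrt{T\rho_T})$, where $\rho_T$ is the maximum information gain [2]. Max-value entropy search is analyzed in [3], and sharper rates hold for particular smooth kernels [4]. Single-task guarantees with an unknown kernel cover finite lists of priors [5], [6] and parametric Matérn families [7].

*Meta-learning* estimates the prior from other tasks. Reference [8] allows an arbitrary GP prior, but relies on offline training data. Online, [9] learns the mean of a Gaussian prior with known covariance, and [10] bounds the effect of using an estimated prior. The closest online result is [11], which learns the covariance in a $d$-dimensional linear bandit. It uses $\tilde O(d^3)$ initial tasks, at least $d$ forced rounds per task, a positive lower bound on the covariance spectrum, and conditions on the action sets. Our problem has dimension $d=K$.

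A parallel literature assumes *exactly low-rank* rewards. It includes sequential linear bandits with a shared subspace [12], [13], online matrix completion with simultaneous users [14], and contexts that fall into a few identical groups [15]. Here the kernel may have full rank, and a finished task cannot be revisited.

Several of our tools are borrowed. Phased elimination is classical [16]. Assigning each point to the first random set that captures it follows [17]. Repeated halving by uniform sampling appears in [18], and the use of anti-concentration in regression appears in [19]. Chatterjee [20] applied hypercontractivity to the maximizer of a perturbed Gaussian field; see also [21] on near-maximizers.

### C. Main Contributions

- We introduce *transferable elimination search* (TES) and bound its regret on every task, over all rounds, for every bounded kernel (Theorem 1). After $K$ tasks it attains the known-kernel rate $\tilde O(\sqrt{T\rho})$, even if $T$ is much smaller than $K$.
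- We prove a lower bound that matches in $T$, $K$, $n$, and $\rho$ simultaneously, up to logarithmic factors (Theorem 2).
- We establish three properties of near-maximizers of arbitrary centered Gaussian vectors (Lemmas 1–3). They make it possible to acquire transferable knowledge while querying only nearly optimal points.

The guarantee is for TES, not for the MFT-MES acquisition function. As in the theorem of [1], we use a single fidelity. The logarithmic factor is large and has not been optimized, and we make no empirical claims.

### D. Organization

Sec. II states the problem and recalls the bound of [1]. Sec. III describes TES, Sec. IV presents the guarantees, and Sec. V concludes. Proofs are in the Appendix.

## II. Problem Definition and Preliminaries

### A. Sequential Multi-Task Black-Box Optimization

Let $\mathcal X$ be a set of $K\ge2$ points. The objectives $f_1,f_2,\dots$ are i.i.d. draws from $\mathcal{GP}(0,k)$, where $k$ is a fixed unknown kernel with $k(x,x)\le1$. In round $t=1,\dots,T$ of task $n$, the optimizer selects $x_{n,t}$ and observes $f_n(x_{n,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise. It knows only $K$, $T$, and $\sigma>0$.

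The *gap* and the *near-optimal set* of a function $f$ are
$$\Delta_f(x)=\max_y f(y)-f(x),\qquad A_f(R)=\{x:\Delta_f(x)\le R\}.$$
We omit the subscript when $f$ is clear. The expected regret on task $n$ is
$$\mathcal R_{n,T}=\mathbb E\sum_{t=1}^T\Delta_{f_n}(x_{n,t}).$$
The maximum information gain, with repeated points allowed, is
$$\rho_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(\mathbf I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big),$$
and we set $\rho=\max\{1,\rho_T\}$. The letter $C$ denotes absolute constants that may change between occurrences.

### B. The Two-Phase MFT-MES Bound

In [1], the kernel belongs to a known parametric family. The first $cT$ rounds of a task run max-value entropy search, and the others query a batch designed to identify the parameter. The normalized regret is assumed to be sharp, stable, and Lipschitz, and the parameter posterior is assumed to become Gaussian at a prescribed rate. Theorem 1 of [1] then bounds the regret of the first phase by
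$$\Big(\nu+\frac{\Xi}{(n-1)(1-c)^\alpha T^\alpha}\Big)\sqrt{\zeta\,cT\rho_{cT}}.\tag{1}$$
Here $\nu$ is a data-dependent normalized regret, $\zeta=2/\log(1+\sigma^{-2})$, and $\Xi$ and $\alpha$ come from the assumptions. The proof is for sufficiently large $n$.

The second-phase batch does not depend on $f_n$. Each of its queries therefore has expected gap $\mathbb E\max_x f_n(x)$, and for fixed $c<1$ the full regret of that scheme is linear in $T$.

## III. Transferable Elimination Search

Measuring a function value to accuracy $\epsilon$ takes about $\epsilon^{-2}$ queries. This costs regret of order $\epsilon^{-2}$ at a typical point, but only $\epsilon^{-1}$ at an $\epsilon$-optimal point. TES therefore learns about a point at a given accuracy only in tasks where that point is nearly optimal.

### A. Elimination With Prediction Tables

For a sufficiently large absolute constant $C_0$, set
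$$L=\lceil C_0\log(KT)\rceil,\quad B=\frac{T}{2L},\quad \epsilon_\ell=L^{1-9\ell},\quad \tau_\ell=L^{-11}\epsilon_\ell,\quad q_\ell=\Big\lceil\frac{\sigma^2}{\tau_\ell^2}\Big\rceil.$$
To *probe* $x$ at level $\ell$ is to query it $q_\ell$ times and record the average $Y_\ell(x)$.

Knowledge is transferred through one *table* for each level $\ell=0,\dots,L-1$. The entry of $x$ consists of a set $S_\ell(x)\subseteq\mathcal X$ and a vector $\beta$, and it defines the prediction $\hat f_\ell(x)=\beta^{\sf T}Y_\ell(S_\ell(x))$. The *default* entry is $S_\ell(x)=\{x\}$ with $\beta=1$. Predicting on a set $A$ takes
$$N_\ell(A)=q_\ell\Big|\bigcup_{x\in A}S_\ell(x)\Big|$$
queries.

**Algorithm 1: Search$(\ell)$.** Set $\hat A_0=\mathcal X$ and $\hat\Delta\equiv0$. For $j=0,\dots,\ell-1$:

1. If $N_j(\hat A_j)>B$, abort. Otherwise, make the probes needed to predict on $\hat A_j$.
2. For $x\in\hat A_j$, overwrite $\hat\Delta(x)$ with $\max_{y\in\hat A_j}\hat f_j(y)-\hat f_j(x)$.
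3. Set $\hat A_{j+1}=\{x\in\hat A_j:\hat\Delta(x)\le\epsilon_{j+1}\}$.

Tasks are grouped into epochs $2^i\le n<2^{i+1}$. Each task has two phases, which use separate probes.

- The *acquisition phase* uses at most $LB=T/2$ queries and helps to build new tables, as described below.
- The *optimization phase* runs Search$(L)$ with the tables of the preceding epoch, or with default tables in the first epoch. It spends the remaining rounds on any point of the last set $\hat A_j$ formed.

### B. Selection Weights

The new tables are built in increasing order of level. While table $\ell$ is being built, each acquisition phase starts by running Search$(\ell)$ with the new tables of the lower levels. An aborted search yields no data, so the data are censored in a way that depends on the objective. The following weights make this censoring gradual.

For $D\in[0,\infty)^{\mathcal X}$, let
$$s_\ell(D)=\inf\big\{s\ge0:\ N_j(\{y:D(y)\le(L-s)\epsilon_j\})\le B\ \text{ for all }j<\ell\big\}.$$
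Given a width $h\in[\epsilon_\ell,L^7\epsilon_\ell]$, a set $\mathcal Z\subseteq\mathcal X$, and $\lambda\in(0,1]$, define
$$\gamma(D)=\min\Big\{e^{-s_\ell(D)},\ \Big(\lambda\sum_{z\in\mathcal Z}e^{-D(z)/h}\Big)^{-1}\Big\},\tag{2}$$
where the second term is omitted if $\mathcal Z=\emptyset$. The ideal and observed weights are
$$W_x=\gamma(\Delta)e^{-\Delta(x)/h},\qquad \hat W_x=\gamma(\hat\Delta)e^{-\hat\Delta(x)/h},\tag{3}$$
with $\hat W_x=0$ if the search aborts.

### C. Learning the Tables

An epoch of length $2^i$ is divided into *batches* of
$$n_0=\min\{K,\lfloor2^i/L^4\rfloor\}$$
tasks. If $n_0=0$, the epoch makes no acquisition queries and outputs default tables. Otherwise, it runs Algorithm 2 for each level. This uses at most $L^4$ batches, on a deterministic schedule. Leftover tasks skip the acquisition phase.

**Algorithm 2: Building table $\ell$.** Write $\epsilon,\tau,q$ for $\epsilon_\ell,\tau_\ell,q_\ell$, and start from default entries.

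*Clustering.* Use two batches, with $h=L^2\epsilon$ and $\mathcal Z=\emptyset$. Each task draws $\xi$ uniformly from $[0,1]$ and *captures* the set $\{x:\hat W_x>\xi\}$.

1. Call $x$ *frequent* if at least $L^2$ tasks of the first batch capture it. For such $x$, let $\mathcal V(x)$ contain the points $y$ with $\hat\Delta(y)\le L^5\epsilon$ in at least half of the first $L^2$ tasks that captured $x$.
2. Let $\mathcal C_1,\dots,\mathcal C_{n_0}$ be the sets captured in the second batch. A frequent $x$ joins cluster $i$ for the least $i$ such that $x\in\mathcal C_i\subseteq\mathcal V(x)$. Points that join no cluster are *set aside*.

*Fitting.* Each cluster has a *pool*, initially the whole cluster. For $m=1,2,4,\dots$, as long as $m\le K$ and $2mq\le B$, put $M=L^2m$ and $b=\lfloor B/(2mq)\rfloor$, and repeat the following *sweep* $L$ times.

3. Empty each pool that has at most $m$ points. From every other pool, draw a uniformly random set $S$ of $m$ *anchors*. Split that pool into as few *blocks* of size at most $m$ as possible, and choose one point of each block as its *center*. All blocks start *open*.
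4. For each rate $\pi=2^{-\lceil\log_2K\rceil},\dots,\frac12,1$, use one batch with $h=L^7\epsilon$, $\lambda=\pi/b$, and $\mathcal Z$ the set of centers of open blocks. Each task selects at most $b$ open blocks, the block with center $z$ having probability $\pi\hat W_z$. It probes the selected blocks and their anchors. After the batch, close each block that was selected at least $M$ times in it, and keep the first $M$ of those records.
5. Remove the points of open blocks from the pools and set them aside. For each $x$ in a closed block, look for $\beta$ such that
$$|Y_\ell(x)-\beta^{\sf T}Y_\ell(S)|\le\eta:=\sqrt{8L}\,\tau\tag{4}$$
holds in all $M$ records. If one exists, make $(S,\beta)$ the entry of $x$ and remove $x$ from the pool.

The selection in step 4 is possible because (2) gives $\sum_z\pi\hat W_z\le b$. Place intervals of these lengths end to end, and select those that meet a uniformly shifted copy of the integers. Step 4 thus uses at most $B$ queries per task. Step 5 is a linear feasibility problem of polynomial size.

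## IV. Theoretical Analysis

### A. Technical Tools

We regard all probe averages of a phase as generated in advance. The objective $f$ and these averages are then linear functions of one standard Gaussian vector $\omega$. Two definitions organize the analysis.

**Definition 1 (Valid table).** Table $\ell$ is *valid* if, with probability at least $1-6K^2e^{-L}$ over a fresh task, every $x\in A(L\epsilon_\ell)$ satisfies
$$|\hat f_\ell(x)-f(x)|\le\epsilon_{\ell+1}/4\quad\text{and}\quad S_\ell(x)\subseteq A(L^7\epsilon_\ell).$$

A valid table predicts nearly optimal points accurately, using probes at points that are themselves nearly optimal.

**Definition 2 ($h$-gate).** A function $\gamma:[0,\infty)^{\mathcal X}\to[0,1]$ is an *$h$-gate* if $\gamma(D')\ge e^{-a/h}\gamma(D)$ whenever $a\ge0$ and $D'\ge D-a$ coordinatewise.

The function (2) is an $h$-gate. Indeed, $h\le\epsilon_j$ for $j<\ell$, so if $s$ is feasible in the definition of $s_\ell(D)$, then $s+a/h$ is feasible for $D'$. The sum in (2) grows by a factor of at most $e^{a/h}$.

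In the next three lemmas, $\gamma$ is any $h$-gate, $W_x=\gamma(\Delta)e^{-\Delta(x)/h}$, and $Q_x$ is the law of $\omega$ reweighted by $W_x/\mathbb EW_x$.

**Lemma 1 (Extrapolation).** *Suppose $\mathbb EW_x\ge e^{-L}$. Let $\Lambda$ be a linear function of $\omega$ with $Q_x(|\Lambda|\le\eta)\ge p\ge e^{-L}$ for some $\eta>0$. Then, for every $R\ge Lh$,*
$$\mathbb P\Big(\Delta(x)\le R,\ |\Lambda|>\frac{3e^4\eta R}{ph}\Big)\le2e^{-L}.$$

Thus a relation that holds on a constant fraction of the selected tasks holds, with a larger tolerance, on almost every task in which $x$ is nearly optimal. The loss does not depend on the number $m$ of variables in the relation. Treating the selection bias as an arbitrary bounded error would instead lose a factor $\sqrt m$ [22].

**Lemma 2 (Gap profile).** *Suppose $\mathbb EW_x\ge e^{-L}$, and let $\bar\Delta_x(y)=\mathbb E_{Q_x}\Delta(y)$. Then*
$$Q_x\big(A(2Lh)\subseteq\{y:\bar\Delta_x(y)\le5L^2h\}\big)\ge e^{-4}/2.$$

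**Lemma 3 (Overlap).** *Let $U\subseteq\mathcal X$ and $p\ge e^{-L}$ satisfy $\mathbb EW_x\le p$ for all $x\in U$. For independent objectives $f$ and $f'$,*
$$\mathbb E\max_{x\in U\cap A_f(h/L)}W_x(f')\le e^3p,$$
*where an empty maximum is zero.*

Lemma 2 ensures that a captured point often joins the cluster on offer. Lemma 3 says that a whole near-optimal set is captured hardly more often than a single point, which limits the number of clusters it meets.

### B. Regret Analysis

**Theorem 1 (Cumulative Expected Regret Bound of TES).** *For every kernel with $k(x,x)\le1$, every $T\ge1$, and every task $n\ge1$, TES satisfies*
$$\mathcal R_{n,T}\le(1+\sigma)L^{30}\sqrt{T\,\Gamma_n},\qquad \Gamma_n=\min\Big\{K,\ \rho\Big(1+\frac Kn\Big)\Big\}.\tag{5}$$

For fixed $\sigma$, the bound is $\tilde O\big((1+K/n)\sqrt{T\rho}\big)$, which has the form of (1). It covers both phases, holds from the first task, and uses none of the regularity assumptions behind (1). When those assumptions hold with small constants, the transfer term in (1) may be smaller than $K/n$. The next result shows that, without further assumptions, the dependence on $K/n$ in (5) is necessary.

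**Theorem 2 (Lower Bound).** *Let $8\le r\le K$. For every algorithm and all $n,T\ge1$, there is a kernel of rank at most $r$, with $k(x,x)\le1$, such that*
$$\mathcal R_{n,T}\ge\frac1{C\log K}\min\Big\{T,\ \sigma\sqrt{T\min\{K,\ r(1+K/n)\}}\Big\}.$$

A kernel of rank $r$ has $\rho_T\le\frac r2\log(1+T/\sigma^2)$, and every algorithm has regret at most $2T\sqrt{2\log K}$. Hence, for fixed $\sigma$, $K\ge8$, and $\bar\rho\ge\max\{1,4\log(1+T/\sigma^2)\}$, the minimax regret on task $n$ over kernels with $\rho_T\le\bar\rho$ is
$$\tilde\Theta\Big(\sqrt{T\min\{T,\ K,\ \bar\rho(1+K/n)\}}\Big).$$

Theorem 2 places no constraint on the regret of tasks $1,\dots,n-1$. In the minimax sense, keeping the regret low on all earlier tasks therefore costs only logarithmic factors on task $n$. Summing (5) over $N$ tasks gives total regret $\tilde O\big(\sqrt{T\rho N(N+K)}\big)$.

Appendix D discusses continuous domains and the removal of the logarithmic factor as $n\to\infty$.

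## V. Conclusion

We have characterized, up to logarithmic factors, the minimax regret on each task of a sequence drawn from a centered GP with an arbitrary unknown kernel. Transferable knowledge can be acquired at the optimal rate from queries that are nearly optimal for the task at hand.

Open questions include reducing the logarithmic factor, allowing an unknown mean, exploiting lower fidelities, and deciding whether an entropy-based acquisition function attains the same rate.

## Appendix

### A. Proofs of Lemmas 1–3

We begin with a translation estimate. Part (a) is a standard consequence of the Gaussian change-of-measure formula. Write $f=\Phi\omega$.

**Lemma 4.** *(a) Let $V(\omega)\in[0,1]$ have mean $p>0$ and barycenter $\bar\omega=\mathbb E[V\omega]/p$. Then $\|\bar\omega\|^2\le2\log(1/p)$, and for every $u$,*
$$\mathbb EV(\omega-u)\ge p\exp\big(-\|u\|\sqrt{2\log(1/p)}-\|u\|^2/2\big).$$

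*(b) Suppose $\mathbb EW_x\ge e^{-L}$ and $Q_x(F)\ge e^{-L}$. If $\|u\|^2\le2/L$ and $\Delta_{\Phi u}(x)\le h$, then $Q_x(F+u)\ge e^{-4}Q_x(F)$.*

*Proof.* (a) By a change of variables and Jensen's inequality,
$$\mathbb EV(\omega-u)=\mathbb E\big[V(\omega)e^{-\langle u,\omega\rangle-\|u\|^2/2}\big]\ge p\,e^{-\langle u,\bar\omega\rangle-\|u\|^2/2}.$$
The left side is at most one, so $u=-\bar\omega$ gives the norm bound. The Cauchy–Schwarz inequality gives the second claim.

(b) Let $D$ and $D'$ be the gap vectors of $f$ and $f+\Phi u$. For all $y$,
$$D'(y)-D'(x)\ge D(y)-D(x)-h.$$
Thus $D'\ge D-a$ with $a=D(x)-D'(x)+h$. Evaluating this at a zero of $D'$ shows that $a\ge0$. Definition 2 now gives $W_x(\omega+u)\ge e^{-1}W_x(\omega)$.

Apply (a) to $V=W_x\mathbb 1_F$, whose mean is at least $e^{-2L}$. We obtain
$$\mathbb E[W_x\mathbb 1_{F+u}]\ge e^{-1}\mathbb EV(\omega-u)\ge e^{-1-2\sqrt2-1/L}\,\mathbb EV\ge e^{-4}\,\mathbb EV.\qquad\square$$

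*Proof of Lemma 1.* Let $a=3e^4\eta R/(ph)$. Suppose that the convex set $\{\Delta(x)\le R,\ \Lambda>a\}$ has probability above $e^{-L}$. Its barycenter then satisfies
$$\|\bar\omega\|^2\le2L,\qquad \Delta_{\Phi\bar\omega}(x)\le R,\qquad \Lambda(\bar\omega)\ge a.$$
For $0\le t\le h/R\le1/L$, Lemma 4(b) applies to $u=t\bar\omega$. Every slab $\{|\Lambda-v|\le\eta\}$ with $0\le v\le ah/R$ therefore has $Q_x$-probability at least $e^{-4}p$.

Taking $v=0,3\eta,6\eta,\dots$ gives more than $ah/(3\eta R)=e^4/p$ disjoint slabs, a contradiction. The same argument applies to $-\Lambda$. $\square$

*Proof of Lemma 2.* Since $\gamma\le1$,
$$\mathbb E_{Q_x}e^{\Delta(x)/h}\le1/\mathbb EW_x\le e^L.\tag{6}$$
Hence $\bar\Delta_x(x)\le Lh$, and $F=\{\Delta(x)\le2Lh\}$ has $Q_x(F)\ge1/2$.

Put $u=\mathbb E_{Q_x}\omega/L$. Lemma 4(a) gives $\|u\|^2\le2/L$, and
$$(\Phi u)(x)-(\Phi u)(y)=\big(\bar\Delta_x(y)-\bar\Delta_x(x)\big)/L\ge\bar\Delta_x(y)/L-h.$$
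In particular, $\Delta_{\Phi u}(x)\le h$, so $Q_x(F+u)\ge e^{-4}/2$. On $F+u$, any $y$ with $\bar\Delta_x(y)>5L^2h$ satisfies
$$\Delta(y)\ge f(x)-f(y)\ge-2Lh+5Lh-h>2Lh.\qquad\square$$

*Proof of Lemma 3.* We use Gaussian hypercontractivity in the following form [23, Sec. 11.1]. If $\omega_1,\omega_2$ are jointly Gaussian standard vectors with cross-covariance $\varrho\mathbf I$, and $0\le\varrho\le\kappa\le1$, then
$$\mathbb E[\phi(\omega_1)\psi(\omega_2)]\le\|\phi\|_{1+\kappa}\|\psi\|_{1+\kappa}.$$

Assume $U\ne\emptyset$. Let $\kappa=1/L$, and let $\hat x$ maximize $f+\kappa f'$ over $U$, with a fixed tie-breaking rule. For $x\in U\cap A_f(\kappa h)$,
$$\kappa\big(f'(x)-f'(\hat x)\big)\le f(\hat x)-f(x)\le\kappa h,$$
so $W_x(f')\le e\,W_{\hat x}(f')$.

The point $\hat x$ is a function of $(\omega+\kappa\omega')/\sqrt{1+\kappa^2}$, whose correlation with $\omega'$ is at most $\kappa$. Using $W_x\le1$ and then Hölder's inequality,
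$$\mathbb EW_{\hat x}(f')\le\sum_{x\in U}\big(p\,\mathbb P(\hat x=x)\big)^{1/(1+\kappa)}\le p\,(K/p)^{\kappa/(1+\kappa)}\le e^2p,$$
because $K/p\le e^{2L}$. $\square$

### B. Proof of Theorem 1

A quantity is *negligible*, written $\delta$, if it is at most $(KTL)^Ce^{-L}$. An epoch uses at most $L^4K$ tasks for acquisition, so union bounds over these tasks, points, and levels preserve negligibility. No constant $C$ depends on the level or on $C_0$. We choose $C_0$ last, so that $L$ exceeds any required constant and $\delta\le e^{-L/2}$.

In Lemmas 5–7 we condition on the tables below level $\ell$ and assume that they are valid. For each batch, we also condition on everything determined before it starts. Let $\hat Q_x$ be the law of $\omega$ reweighted by $\hat W_x/\mathbb E\hat W_x$. If the batch is imagined to continue indefinitely, the tasks that capture $x$, or that select the block centered at $x$, are i.i.d. with law $\hat Q_x$.

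We use two binomial bounds for integers $M\ge L^2$. A binomial variable with mean below one reaches $M$ with probability at most $1/M!$. One with mean above $2M$ stays below $M$ with probability at most $e^{-M/4}$.

#### 1) Accuracy of the search

Let $\mathcal E$ be the event that $\max_x\Delta(x)\le\epsilon_0=L$ and that the events of Definition 1 hold at all levels below $\ell$. Then $\mathbb P(\mathcal E^c)\le\delta$.

**Lemma 5.** *On $\mathcal E$, Search$(\ell)$ has the following properties.*

*(a) Each set $\hat A_j$ that it forms lies in $A(2\epsilon_j)$.*

*(b) If it does not abort, then for every $x$ and $j\le\ell$, either $|\hat\Delta(x)-\Delta(x)|\le\epsilon_j$, or both gaps exceed $L^9\epsilon_j/2$.*

*(c) The weights (3) satisfy $\hat W_x\le CW_x+\delta$ and $W_x\le C\hat W_x+\delta$.*

*Proof.* Suppose that $\hat A_j\subseteq A(2\epsilon_j)$ and that $\hat A_j$ contains a maximizer, as is true for $j=0$. The gaps estimated at level $j$ then have error at most $\epsilon_{j+1}/2$. The maximizer survives, all survivors lie in $A(2\epsilon_{j+1})$, and every discarded point has true and estimated gap above $\epsilon_{j+1}/2$. This proves (a).

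For (b), the case $j=0$ is immediate. For $j\ge1$, a point of $\hat A_{j-1}$ has final error at most $\epsilon_j$. Any other point was discarded earlier, so both its gaps exceed $\epsilon_{j-1}/2=L^9\epsilon_j/2$.

For (c), an abort at level $j$ implies $N_j(A(2\epsilon_j))>B$. Then $s_\ell(\Delta)\ge L-2$, so $W_x\le e^{2-L}$ and $\hat W_x=0$.

Without an abort, (b) gives $|s_\ell(\hat\Delta)-s_\ell(\Delta)|\le1$. It also shows that, for each $y$, the numbers $e^{-\Delta(y)/h}$ and $e^{-\hat\Delta(y)/h}$ are either within a factor $e$ of each other or both below $e^{-L^2/2}$. Therefore $\max\{1,\lambda\sum_ze^{-D(z)/h}\}$ changes by at most a constant factor between $D=\Delta$ and $D=\hat\Delta$. The same is then true of $\gamma(D)$, and (c) follows. $\square$

In particular, $\mathbb EW_x\le C\,\mathbb E\hat W_x+\delta$. If $\mathbb E\hat W_x\ge1/K$, the two means are within a constant factor, $\mathbb EW_x\ge e^{-L}$, and $\hat Q_x(\mathcal E^c)\le\delta$. In that case every event $F$ satisfies
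$$Q_x(F)\le C\hat Q_x(F)+\delta,\qquad \hat Q_x(F)\le CQ_x(F)+\delta.\tag{7}$$

#### 2) The clusters

**Lemma 6.** *Outside a negligible event, the clustering satisfies (a) and (b).*

*(a) For any $x,y$ in the same cluster and a fresh objective, each of the following implications fails with probability at most $2e^{-L}$:*
$$\Delta(x)\le L\epsilon\ \Rightarrow\ \Delta(y)\le L^7\epsilon,\qquad \Delta(x)\le2L^8\epsilon\ \Rightarrow\ \Delta(y)\le L^{12}\epsilon.$$

*(b) Every point set aside in step 2 has $\mathbb EW_x\le CL^2/n_0$.*

*Moreover, the number of clusters meeting $A_f(L\epsilon)$ has expectation at most $CL^2$, over the two batches and a fresh $f$.*

*Proof.* Here $h=L^2\epsilon$. Put $p_x=\mathbb E\hat W_x$. Outside a negligible event, frequent points have $p_x\ge1/n_0\ge1/K$, and all other points have $p_x\le2L^2/n_0$. By Hoeffding's inequality, we may also assume that each frequency in step 1 is within $1/4$ of $\hat Q_x(\hat\Delta(y)\le L^5\epsilon)$.

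If $x$ and $y$ share a cluster, then $y\in\mathcal V(x)$, so this probability is at least $1/4$. Lemma 5(b) and (7) give $Q_x(\Delta(y)\le2L^5\epsilon)\ge1/C$. By (6), $Q_x(\Delta(x)>2Lh)\le e^{-L}$. Hence
$$Q_x\big(|f(x)-f(y)|\le2L^5\epsilon\big)\ge1/C.$$
Apply Lemma 1 with $R=L^3\epsilon$ and with $R=2L^8\epsilon$. The resulting bounds on $|f(x)-f(y)|$ are $CL^6\epsilon$ and $CL^{11}\epsilon$, which proves (a).

Next, let $x$ be frequent and let $\bar\Delta_x(y)\le5L^2h=5L^4\epsilon$. Markov's inequality, (7), and Lemma 5(b) give
$$\hat Q_x(\hat\Delta(y)>L^5\epsilon)\le C/L<1/4.$$
Thus $\mathcal V(x)$ contains every such $y$.

On $\mathcal E\cap\{\xi\ge e^{-L}\}$, the captured set lies in $A(2Lh)$. Given the first batch, Lemma 2 and (7) therefore yield
$$\mathbb P\big(x\in\mathcal C_i\subseteq\mathcal V(x)\big)\ge p_x\,\hat Q_x\big(A(2Lh)\subseteq\mathcal V(x)\big)-\delta\ge p_x/C.$$
These events are independent over $i$. Outside a negligible event, for each $i\le n_0+1$, every frequent $x$ with $p_x>CL/i$ has therefore joined a cluster of index below $i$. Taking $i=n_0+1$ proves (b).

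It also follows that cluster $i$ lies in $\mathcal C_i\cap U_i$, where $U_i=\{x:p_x\le CL/i\}$. The set $U_i$ does not depend on either batch, and $\mathbb EW_x\le CL/i$ on it. Since $h/L=L\epsilon$, Lemmas 5(c) and 3 give
$$\mathbb P\big(\mathcal C_i\cap U_i\cap A_f(L\epsilon)\ne\emptyset\big)\le C\,\mathbb E\max_{x\in U_i\cap A_f(L\epsilon)}W_x(f')+\delta\le CL/i.$$
Summing over $i\le n_0\le K$ completes the proof. $\square$

#### 3) The fitted entries

Let $m^*$ be the least power of two with $m^*\ge8\rho$, so that $m^*<16\rho$. Call level $\ell$ *regular* if $m^*\le K$ and $2m^*q_\ell\le B$. The regular levels form an initial segment.

**Lemma 7.** *Outside a negligible event:*

*(a) table $\ell$ is valid;*

*(b) any block still open after a batch of rate $\pi$ has $\pi\,\mathbb EW_z\le CL^2m/n_0$, where $z$ is its center and $W_z$ is the weight of that batch;*

*(c) if the level is regular, all pools are empty after the sweeps with $m=m^*$.*

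*Proof.* The binomial bounds and Lemma 5(c) give (b). They also show that a block closes only in a batch with $\mathbb E\hat W_z\ge1/n_0\ge1/K$.

For (a), we use the $\varepsilon$-net theorem [24] with $\varepsilon=1/2$. For a class of sets with growth function $\Pi$, the probability that some member of probability at least $1/2$ misses all of $M\ge16$ i.i.d. samples is at most $2\Pi(2M)2^{-M/4}$.

The set on which (4) fails is a union of two half-spaces in $\mathbb R^{m+1}$, so
$$\Pi(2M)\le(2M+1)^{2(m+2)}\le e^{6mL}.$$
Since $M=L^2m$, the failure probability is negligible. Each accepted relation (4) thus has $\hat Q_z$-probability at least $1/2$, and $Q_z$-probability at least $1/C$ by (7).

Apply Lemma 1 at the center $z$, with $h=L^7\epsilon$, $R=Lh$, and $\Lambda=Y_\ell(x)-\hat f_\ell(x)$. Except with probability $2e^{-L}$,
$$\Delta(z)\le L^8\epsilon\ \Rightarrow\ |Y_\ell(x)-\hat f_\ell(x)|\le CL\eta.$$
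By Lemma 6(a), if $x\in A(L\epsilon)$, then its center and anchors lie in $A(L^7\epsilon)$, except with probability $2e^{-L}$ per pair. Also, $|Y_\ell(x)-f(x)|\le\eta$ except with probability $2e^{-4L}$, which covers default entries too. The prediction error is therefore at most
$$CL^{3/2}\tau\le L^{-9}\epsilon/4=\epsilon_{\ell+1}/4.$$
The failure probabilities sum to at most $6K^2e^{-L}$, which proves (a).

For (c), consider a sweep with $m=m^*$ and a pool with more than $m$ points. Order it uniformly at random as $x_1,x_2,\dots$, take the first $m$ points as anchors, and put
$$v_i=\operatorname{Var}\big(f(x_i)\mid Y_\ell(x_1),\dots,Y_\ell(x_{i-1})\big).$$
Since $mq\le T$, the chain rule for information gain gives
$$\tfrac12\sum_{i\le m}\log(1+qv_i/\sigma^2)\le\rho.$$
As $q/\sigma^2\ge\tau^{-2}$, at most $2\rho/\log2$ of these $v_i$ exceed $\tau^2$. The probability that $v_i>\tau^2$ is nonincreasing in $i$, by exchangeability and because conditioning reduces variance. Hence
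$$\mathbb P(v_{m+1}>\tau^2)\le\frac{2\rho}{m\log2}<\frac1e.$$

If $x$ is not an anchor and $\operatorname{Var}(f(x)\mid Y_\ell(S))\le\tau^2$, then $Y_\ell(x)-\mathbb E[f(x)\mid Y_\ell(S)]$ is a centered Gaussian with variance at most $2\tau^2$. Outside a negligible event, its magnitude is at most $\eta$ in *all* tasks of the sweep, selected or not. Thus (4) is feasible, as it also is for anchors. All these points leave the pool, either by being fitted or by being set aside.

Each sweep therefore divides the expected total pool size by at least $e$, up to a negligible term. After $L$ sweeps, that expectation is at most $Ke^{-L}+\delta$. $\square$

By induction on $\ell$, the conclusions of Lemmas 6 and 7 hold at all levels of an epoch, outside a negligible event.

#### 4) The number of queries

For an objective $f$ independent of the epoch, define the *demand* of a fitting batch and of a finished table at level $\ell$ by
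$$X=2mq_\ell\pi\sum_{z\in\mathcal Z}e^{-\Delta(z)/(L^7\epsilon_\ell)}\qquad\text{and}\qquad X=N_\ell(A(L\epsilon_\ell)),$$
respectively. There are at most $2K/m$ blocks, so in both cases
$$X\le4Kq_\ell.\tag{8}$$

**Lemma 8.** *If $n_0\ge1$, every demand at level $\ell$ satisfies $\mathbb E\min\{B,X\}\le CL^7q_\ell\,\rho K/n_0$.*

*Proof.* Put $\Gamma=\rho K/n_0\ge\rho$. At a level that is not regular, either $K<16\rho$ or $B<32\rho q_\ell$, and the claim is immediate.

List the demands of the regular levels chronologically as $X_1,X_2,\dots$; there are at most $L^4$. Let
$$G_i=\{X_j\le B/2\text{ for all }j<i\}.$$
On $G_i$, the gate $\gamma(\Delta)$ equals one for every batch preceding step $i$. Indeed, the table demands give $s_\ell(\Delta)=0$. A fitting demand of at most $B/2$ gives $\lambda\sum_ze^{-\Delta(z)/h}\le1$, because $b\ge B/(4mq_\ell)$.

We claim that, for a step $i$ at level $\ell$,
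$$\mathbb E[X_i\mathbb 1_{G_i}]\le CL^3q_\ell\Gamma.\tag{9}$$
By (8), the negligible exceptional events contribute at most $q_\ell$, so we may disregard them.

*Fitting batches.* The first batch of a sweep has $\pi\le1/K$, and hence $X_i\le4q_\ell$. In a later batch, every $z\in\mathcal Z$ is the center of a block that stayed open at rate $\pi/2$. Lemma 7(b) gives
$$\pi\,\mathbb E_f\big[e^{-\Delta(z)/h}\mathbb 1_{G_i}\big]\le CL^2m/n_0.$$
By Lemma 7(c), blocks exist only for $m\le m^*$. Summing over at most $2K/m$ centers proves (9).

*Tables.* Each cluster supplies fewer than $2Lm^*$ anchors in total, and at most $m^*$ of its points leave the pool through step 3. Consequently,
$$X_i/q_\ell\le3Lm^*\cdot\#\{\text{clusters meeting }A(L\epsilon)\}+\#\{\text{set-aside points in }A(L\epsilon)\}.$$
The first term has expectation at most $CL^3\rho$ by Lemma 6.

For a point $x$ set aside in step 2, Lemma 6(b) gives
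$$\mathbb P_f(x\in A(L\epsilon),\,G_i)\le e\,\mathbb EW_x\le CL^2/n_0.$$
For a point set aside in step 5, let $z$ be its center. Lemma 6(a) and Lemma 7(b) with $\pi=1$ give
$$\mathbb P_f(x\in A(L\epsilon),\,G_i)\le e\,\mathbb EW_z+2e^{-L}\le CL^2\rho/n_0.$$
Summing over at most $K$ points proves (9).

Finally, consider the first demand that exceeds $B/2$. Markov's inequality gives
$$B\,\mathbb P(G_i^c)\le2\sum_{j<i}\mathbb E[X_j\mathbb 1_{G_j}].$$
Since $q_\ell$ is nondecreasing in $\ell$, we conclude that
$$\mathbb E\min\{B,X_i\}\le\mathbb E[X_i\mathbb 1_{G_i}]+B\,\mathbb P(G_i^c)\le CL^7q_\ell\Gamma.\qquad\square$$

#### 5) The regret

Fix task $n$. The tables it uses, and the parameters of its fitting batch if it has one, are independent of $f_n$. Lemma 8 therefore applies to their demands with $f=f_n$.

If $n\ge4L^4$, both the current and the preceding epoch have $n_0\ge\min\{K,n/(8L^4)\}$. If $n<4L^4$, then $K\le4L^4\Gamma_n$. Together with (8), this shows that each of these demands satisfies
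$$\mathbb E\min\{B,X\}\le\min\{T,\ CL^{11}q_\ell\Gamma_n\}\le C\sqrt{L^{11}q_\ell T\Gamma_n}.\tag{10}$$

Outside a negligible event, the regret has three parts.

- *Searches.* Level $\ell$ of either search makes at most $\min\{B,X\}$ queries, where $X$ is the demand of the table used. Each has gap at most $L^7\epsilon_\ell$, by Lemma 5(a) and validity.
- *Fitting probes.* By Lemma 5(c), their conditional expected number of queries is at most $\min\{B,CX+\delta\}$. The same lemma shows that a center with gap above $2L^8\epsilon_\ell$ is selected with negligible probability. By Lemma 6(a), each query then has gap at most $L^{12}\epsilon_\ell$.
- *Remaining rounds.* If the final search aborts at level $\ell$, then $X>B$, and these rounds cost at most $2T\epsilon_\ell=4L\epsilon_\ell\min\{B,X\}$. Otherwise they cost at most $2T\epsilon_L\le1$.

By the Cauchy–Schwarz inequality, the negligible event contributes at most $2T\sqrt{K\delta}\le1$. Using (10) and $q_\ell\epsilon_\ell^2\le L^2+\sigma^2L^{22}$, we obtain
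$$\mathcal R_{n,T}\le C+C\sum_{\ell<L}L^{12}\sqrt{L^{11}q_\ell\epsilon_\ell^2\,T\Gamma_n}\le C(1+\sigma)L^{29.5}\sqrt{T\Gamma_n}.$$
For $C_0$ large enough, this is at most the right side of (5). $\square$

### C. Proof of Theorem 2

#### 1) An auxiliary problem

Let $Z_1,\dots,Z_J$ be independent standard normal variables, with $J\ge8$, and let $\mathcal S$ be side information independent of them. Suppose that the $u$-th observation, if taken at $x$, has mean $a_uZ_x+b_{u,x}$, where all coefficients are determined by $\mathcal S$. We claim that there is an absolute constant $C_1$ such that, if
$$\mathbb E\sum_ua_u^2\le\frac{\sigma^2J}{C_1\log J},\tag{11}$$
then any point $\hat x$ chosen from the observations satisfies
$$\mathbb P\Big(\max_xZ_x-Z_{\hat x}\ge\frac1{20\sqrt{\log J}}\Big)\ge0.4.\tag{12}$$

Choose $v$ with $\mathbb P(Z_1>v)=2/J$. Let $Z_1',\dots,Z_J'$ be further independent standard normal variables, each conditioned to exceed $v$. Let $P$ be the joint law of $(\mathcal S,Z,Z')$ and the interaction. Define $P_x$ in the same way, except that the observations are generated with $Z_x'$ in place of $Z_x$.

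The chain rule for relative entropy gives
$$\sum_x\mathrm{KL}(P\|P_x)\le\frac1{2\sigma^2}\,\mathbb E\max_x(Z_x-Z_x')^2\ \mathbb E\sum_ua_u^2\le\frac{CJ}{C_1},$$
since Gaussian tail bounds show that the expected maximum is at most $C\log J$. For large $C_1$, Pinsker's inequality makes the average over $x$ of the total variation distance between $P$ and $P_x$ at most $1/20$.

Under $P_x$, the interaction has the law that it has under $P(\cdot\mid Z_x>v)$. Therefore
$$\mathbb P\big(Z_{\hat x}=\max_xZ_x\big)\le\Big(1-\frac2J\Big)^J+\frac2J\sum_xP_x(\hat x=x)\le e^{-2}+\frac2J+\frac1{10}<\frac12.$$

Now apply Lemma 4(a) to the indicator that $Z_x$ is the largest coordinate, translating that coordinate by $t=1/(20\sqrt{\log J})$. Summing over $x$ shows that the two largest coordinates differ by at least $t$ with probability at least $\exp(-t\sqrt{2\log J}-t^2/2)>0.9$. This proves (12).

#### 2) The cost of a single task

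Take $J=r$ independent points of variance $\alpha^2$, and make every other point a copy of one of them. Thus $f_n(x)=\alpha Z_x$. Let $\mathcal S$ consist of the earlier objectives, and set
$$\alpha^2=\min\Big\{1,\frac{\sigma^2r}{C_1T\log r}\Big\}.$$
Condition (11) holds. Applying (12) to each query of task $n$ gives
$$\mathcal R_{n,T}\ge\frac{\min\{T,\sigma\sqrt{Tr}\}}{C\log K}.\tag{13}$$

#### 3) The cost of the unknown kernel

Take $J=K$. Let the vectors $g_x$ and $w_i$ be independent standard Gaussian vectors in $\mathbb R^r$, and put
$$f_i(x)=\frac{\alpha\langle g_x,w_i\rangle}{\sqrt r},\qquad \alpha^2=\frac1{C_2\log K}\min\Big\{1,\frac{\sigma^2Kr}{T(n+r)}\Big\}.$$
Given the $g_x$, these are i.i.d. GP draws with a kernel of rank at most $r$. Since $\mathbb E\max_x\|g_x\|^2\le Cr\log K$, a large absolute $C_2\ge C_1$ ensures that $\max_xk(x,x)\le1$ with probability at least $0.9$.

Let $\hat w=w_n/\|w_n\|$ and $Z_x=\langle g_x,\hat w\rangle$. Let $\mathcal S$ consist of the $w_i$ and the components of the $g_x$ orthogonal to $\hat w$. Then $Z$ is independent of $\mathcal S$. Observations in task $i$ have $a_u=\alpha\langle\hat w,w_i\rangle/\sqrt r$, so over the first $n$ tasks
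$$\mathbb E\sum_ua_u^2=\alpha^2T(n-1+r)/r,$$
and (11) holds.

We have $f_n(x)=\alpha\|w_n\|Z_x/\sqrt r$, and a Chernoff bound gives $\mathbb P(\|w_n\|^2<r/4)\le(e^{3/4}/4)^{r/2}<0.1$. By (12), in each round of task $n$, with probability at least $0.2$ the kernel is bounded by one and the gap is at least $\alpha/(40\sqrt{\log K})$. Averaging over the $g_x$ yields a fixed kernel, bounded by one, with
$$\mathcal R_{n,T}\ge\frac{\min\{T,\sigma\sqrt{TKr/(n+r)}\}}{C\log K}.\tag{14}$$

Finally, $\max\{r,Kr/(n+r)\}\ge\frac13\min\{K,r(1+K/n)\}$, so (13) and (14) prove the theorem. $\square$

### D. Discussion on Theorem 1

**Continuous domains.** Let $\mathcal X=[0,1]^d$ and $T\ge2$, and suppose that $\mathbb E(f(x)-f(x'))^2\le H^2\|x-x'\|^2$. This covers the kernel $\exp(-\|\psi(x)-\psi(x')\|^2)$ used in [1] whenever the network $\psi$ is Lipschitz.

Run TES on a regular grid of $\lceil\sqrt T\rceil^d$ points. By Dudley's entropy bound, restricting to the grid lowers the expected maximum by $O_{d,H}(\sqrt{\log T/T})$. The restriction cannot increase $\rho_T$. For fixed $d$, $H$, and $\sigma$, Theorem 1 therefore gives
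$$\mathcal R_{n,T}=\tilde O\Big(\sqrt{T\rho\,(1+T^{d/2}/n)}\Big).$$
The algorithm needs neither $H$ nor the network architecture.

**The limit of many tasks.** As $n\to\infty$, the bound (1) tends to a known-kernel bound with no extra logarithms. A routine plug-in step, in the spirit of [10], gives TES the corresponding property. Let $\mathcal R_T^*(k)$ be the least expected regret achievable when $k$ is known. For $T=1$ every policy attains it, so let $T\ge2$.

In task $n$, with probability $n^{-1/2}$, use the last two rounds to query a uniformly random pair of points. This does not affect the acquisition phase, and it costs $O(\sqrt{\log K/n})$ in expectation. The products of the two observations are unbiased estimates of kernel entries and have bounded variance. Averaging them and projecting onto the compact set of admissible kernel matrices gives a uniformly consistent estimate of $k$.

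For any policy, Pinsker's inequality shows that its expected regrets on two fixed objectives $f$ and $f'$ differ by at most
$$T\|f-f'\|_\infty\big(2+\sqrt T\|f\|_\infty/\sigma\big).$$
Coupling objectives through the square roots of their kernel matrices shows that expected regret is continuous in $k$, uniformly over policies. A $1/n$-optimal policy for the estimated kernel thus has regret $\mathcal R_T^*(k)+o(1)$, uniformly in $k$.

Switching to that policy after a sufficiently large number $n_1(K,T,\sigma)$ of tasks preserves (5) up to a factor of two and yields $\mathcal R_{n,T}\to\mathcal R_T^*(k)$. This limit is no larger than the regret of max-value entropy search with the true kernel. We do not claim that this last step is computationally efficient.
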